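# Information vs. priority in the best choice game with a long finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two buyers watch the same $N$ independent uniform offers, and each wants the best one. One buyer sees the values. The other sees only the relative ranks and whether his rival has left, and he receives a disputed offer with probability $p$. The payoff is the difference of the winning probabilities. Memory and randomization are unrestricted.

For $p=1$ and all sufficiently large $N$ we solve the game: a scalar backward recursion gives the value and a saddle point. The values converge to a limit determined by an integral equation. For the same $N$ and every $p\in[0,1]$, the informed buyer can make her winning probability exceed her rival's by more than $0.01$. Over a long horizon, information is therefore worth more than even absolute priority. For $N=3$ and $p=1$ the opposite is true.

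## 1. Introduction.

A lone decision maker selects the best of many objects with probability about $0.368$ when he observes ranks. The probability is about $0.580$ when he observes values from a known distribution (Gilbert and Mosteller [8]). Skarupski and Szajowski [12] let these two decision makers compete for one sequence, with a priority parameter that settles conflicts. Their model raises a basic question: can priority compensate for the lack of information? We answer it for long horizons by solving the game in which the uninformed player has absolute priority.

### 1.1. Business motivation.

A dealer can price every item on offer, while a private customer can only compare the items. To protect the customer, the seller grants him the right of first refusal. The customer can also learn from the dealer, since an item which she declines is probably poor. The dealer may in turn bluff, by buying a poor item in order to provoke a premature purchase. A solution has to account for both effects.

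### 1.2. Related game models.

Stopping games go back to Dynkin [6]. Games with fixed and random priority were studied by Enns and Ferenstein [7] and by Szajowski [13]. Bruss, Drmota and Louchard [1] solved a rank competition with priority between equally informed players.

The closest work is [12]. It formulates a zero-sum payoff and then, for $p\le 1/2$, analyses simplified bimatrix games state by state. There the uninformed player conditions only on his rival's current decision. Ramsey [11] studies a hierarchical secretary game with a history dependent best response. He also describes a later model of Skarupski and Szajowski in which the *informed* player has priority.

For stopping games with asymmetric information, existence results are given in [5, 10] and explicit solutions of diffusion models in [3, 4]. They do not determine who has the advantage in the present game.

We borrow single-level rules from [8], the monotone case argument from [2], and the Poisson scaling from [9].

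### 1.3. Mathematical formulation of the problem.

Let $N\ge2$, let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$, and put $X_n^*=\max_{i\le n}X_i$. At moment $n$, Player I (he) observes the rank of $X_n$ among $X_1,\dots,X_n$. Player II (she) observes $X_n$.

The players still in the game simultaneously accept or pass. If both accept, the object goes to Player I with probability $p$ and to Player II otherwise. A player who receives an object leaves. The other sees this and continues alone. There is no recall.

Strategies $\tau$ of Player I and $\sigma$ of Player II may be randomized and may use everything their owner has seen. Player II maximizes, and Player I minimizes,

$$K_p(\tau,\sigma)=\mathbf P(\text{II receives }X_N^*)-\mathbf P(\text{I receives }X_N^*).$$

We construct strategies $\tau^*,\sigma^*$ and a number $v_N$, none of which depends on $p$. The strategy $\sigma^*$ guarantees $v_N$ for all $N$ and $p$ (Lemma 3). For large $N$ we have $v_N>0.01$, and the pair is a saddle point for $p=1$ (Theorem 1). Theorem 2 identifies $\lim v_N$.

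The sign of $v_N$ is tied to the saddle point property. Against $\tau^*$, an early bluff makes both players very likely to lose, which gives a payoff near zero. To exclude bluffing we must show that honest play does at least as well.

## 2. Solution of the game

### 2.1. The description of the model

Call $n$ a *record* if $X_n=X_n^*$. Define

$$s_n(x)=x^{N-n},\qquad c_n(x)=\sum_{m>n}x^{m-n-1}\int_x^1s_m,\qquad V_n(x)=\sum_{m>n}x^{m-n-1}\int_x^1\max(s_m,V_m).$$

Given $X_n^*=x$, the first two are the probabilities of no further record and of exactly one. The third is the optimal winning probability of a lone informed player who starts after moment $n$. Hence $V_n$ is nonincreasing and $c_n\le V_n\le1-s_n$.

Let $\nu$ be the binomial number of later observations above $x$, and let $H_i$ be the harmonic numbers, with $H_0=0$. Then $c_n(x)=\mathbf E[1/\nu;\nu\ge1]$, and exactly two further records occur with probability $\mathbf E[H_{\nu-1}/\nu;\nu\ge1]$. Put

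$$a_n=s_n-c_n,\qquad B_n=V_n-s_n\ \ge\ -a_n .$$

The payoff is $a_n$ if Player II takes record $n$ and Player I takes the next one. It is $B_n$ if Player I takes record $n$ and Player II continues optimally.

The set of $x$ with $\int_x^1(2s_n-1)\ge0$ is an interval $[\xi_n,1]$, and $\xi_1>\dots>\xi_{N-1}=\xi_N=0$. Since $c_n\le V_n\le 1-s_n$,

$$\int_x^1B_n\le0\le\int_x^1a_n\qquad(x\ge\xi_n),\tag{1}$$

with strict inequalities for $\xi_n<x<1$.

For $x>0$ and $M=N-m+1$ let

$$f_m(x)=x^{-M}\int_x^1V_m,\qquad g_m(x)=x^{-M}\int_x^1(2s_m-c_m).$$

Then $f_N=0$, and $f_m$ is strictly decreasing for $m<N$. For $x\ge\xi_m$, (1) gives $g_m\ge f_m$ and

$$-x^{M+1}g_m'(x)=M\int_x^1(2s_m-c_m)+x(2s_m-c_m)(x)\ge(1-x^M)+(3x^M-x)>0.\tag{2}$$

Next we estimate $\sum_{m>n}f_m(\xi_n)$ when $k=N-n\ge2$. Put $x=\xi_n$, $r=(1-x)/x$ and $w_i=\binom ki r^i$. The binomial theorem gives

$$0=\int_x^1(1-2y^k)\,dy=x^{k+1}r\sum_{i\ge0}\frac{i-1}{i+1}w_i,\qquad\text{so}\qquad\sum_{i\ge2}\frac{i-1}{i+1}w_i=1 .$$

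In particular $w_2/3+w_3/2\le1$. This forces $(k-2)r<2$, and so $w_i\le 2^{i-1}w_2/i!$ for $i\ge2$. Using $V_m\ge c_m$ and the probability of exactly two records, we get

$$\sum_{m>n}f_m(x)-1\ge\sum_{i\ge2}\Big(\frac{H_{i-1}}i-\frac{i-1}{i+1}\Big)w_i\ge w_2\Big(\frac16-\frac{17}{360}-\frac1{30}-\sum_{i\ge6}\frac{2^{i-1}}{i!}\Big)>0 .$$

We have shown the following.

**Lemma 1.** *On $[\xi_m,1]\setminus\{0\}$ the function $g_m$ is strictly decreasing and $g_m\ge f_m\ge0$. For $n\le N-2$ we have $\sum_{m>n}f_m(\xi_n)>1$.*

### 2.2. Construction of the strategies.

For $2\le m\le N$ put

$$S_m(b)=\int_0^1(b\wedge y)^{m-1}V_m(y)\,dy,\qquad Q_m(b)=\int_0^1(b\wedge y)^{m-1}(2s_m-c_m)(y)\,dy .$$

Start with $R_N=b_N=0$. For $n=N-1,\dots,1$ define

$$R_n=\max_{\xi_n\le b\le1}J_n(b),\qquad J_n(b)=\sum_{m>n}\frac{\min\{S_m(b),\,Q_m(b)+R_m\}}{m-1}-\frac{b^N}N,\tag{3}$$

and let $b_n$ be the maximizer. Finally let

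$$v_N=\min\Big\{\int_0^1B_1,\ \int_0^1a_1+R_1\Big\},\qquad\text{where }\int_0^1a_1=\frac{1-H_{N-1}}N.\tag{4}$$

Clearly $b_{N-1}=R_{N-1}=0$. Let $n\le N-2$. With respect to the variable $b^N/N$, the derivatives of $S_m/(m-1)$ and $Q_m/(m-1)$ are $f_m$ and $g_m$. By Lemma 1, $J_n$ is strictly concave in this variable for $b\in[\xi_{n+1},1]$. Its right derivative at $\xi_n$ is positive and its left derivative at $1$ is $-1$. So $b_n$ is unique and lies in $(\xi_n,1)$.

The first order condition provides numbers $q_{nm}\in[0,1]$ such that

$$q_{nm}=\begin{cases}1&\text{if }S_m(b_n)<Q_m(b_n)+R_m,\\0&\text{if }S_m(b_n)>Q_m(b_n)+R_m,\end{cases}\qquad\sum_{m>n}\big[q_{nm}f_m+(1-q_{nm})g_m\big](b_n)=1.\tag{5}$$

Here $q_{nN}=1$, and we also set $q_{N-1,N}=1$. The difference $J_{n-1}-J_n$ is nondecreasing on $[\xi_n,1]$, so

$$b_1\ge b_2\ge\dots\ge b_N.\tag{6}$$

**The strategy $\sigma^*$.** While Player I is present, Player II accepts exactly the records $n$ with $X_n\ge b_n$. After he leaves she uses the optimal one-person rule.

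**The strategy $\tau^*$.** Player I accepts the first object only if the first entry in (4) is strictly smaller than the second, and in that case he does accept it. While Player II is present, he accepts a record $m\ge2$ with probability $q_{nm}$, where $n$ is the preceding record. If she leaves with a record, he accepts the next record. If she leaves with any other object, he goes on as if she were present. He accepts only records.

To evaluate this pair, define backwards

$$C_n(x)=\sum_{m>n}x^{m-n-1}\int_x^1\big[q_{nm}B_m+(1-q_{nm})W_m\big],\qquad W_n=\begin{cases}a_n&\text{on }[b_n,1],\\C_n&\text{on }[0,b_n).\end{cases}$$

By induction $C_n\le V_n$ and $W_n\le\max(s_n,V_n)$. Let $\tilde g_m(x)=x^{-(N-m+1)}\int_x^1(W_m+s_m)$. This function equals $g_m$ on $[b_m,1]$. The definitions give

$$\frac{C_n-a_n}{s_n}=\sum_{m>n}\big[q_{nm}f_m+(1-q_{nm})\tilde g_m\big]-1.\tag{7}$$

Suppose that $R_m=\int_0^{b_m}y^{m-1}(C_m-a_m)\,dy$ for all $m>n$. This is trivial for $m\ge N-1$. For $b\ge b_m$, Fubini's theorem then gives

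$$(m-1)\int_0^bx^{N-1}\tilde g_m(x)\,dx=\int_0^1(b\wedge y)^{m-1}(W_m+s_m)(y)\,dy=Q_m(b)+R_m.\tag{8}$$

Multiply (7) by $x^{N-1}$ and integrate over $[0,b_n]$. By (5), (6) and (8) the result is $J_n(b_n)=R_n$. This completes the induction.

**Lemma 2.** *For every $n$, $R_n=\int_0^{b_n}y^{n-1}(C_n-a_n)\,dy$. In particular, (8) holds for $b\ge b_m$, and $\int_0^1W_1=\int_0^1a_1+R_1$.*

### 2.3. What the thresholds guarantee.

Let $p$ be arbitrary and let Player II use $\sigma^*$. By conditioning on his randomization, we may assume that Player I uses a pure strategy.

Suppose first that Player II leaves at moment $i$ while he is present. Then $X_i\ge\xi_i$. For $j>i$ and $x\ge X_i$, (1) gives

$$c_{j-1}(x)=xc_j(x)+\int_x^1s_j\ \ge\ xc_j(x)+\int_x^1c_j .$$

Consider the process which equals $c_j(X_j^*)$ until he accepts and is then frozen at his conditional winning probability. By this inequality it is a supermartingale. So he wins with conditional probability at most $c_i(X_i)$, and the payoff is at least $a_i(X_i)$.

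Now, for $n\le j$, put

$$C_{n,j}(x)=\sum_{m>j}x^{m-j-1}\int_x^1[q_{nm}B_m+(1-q_{nm})W_m]\le V_j(x).$$

If both players are present after moment $j$, let $Z_j=C_{n,j}(X_j^*)$, where $n\le j$ is the last record. At the moment $j$ of the first departure, freeze $Z$ at:

- $a_j(X_j)$, if Player II leaves;
- $B_j(X_j)$, if Player I leaves with a record;
- $V_j(X_j^*)$, if he leaves with another object.

Then $K_p\ge\mathbf EZ_N$.

Suppose both are present after moment $j-1\ge1$, with last record $n$ and $X_{j-1}^*=x$. Let $\delta\in\{0,1\}$ indicate whether Player I would accept a record at $j$. It is a function of the first $j-1$ ranks. When $\delta=1$, the ties won by Player II add $(1-p)\int_{x\vee b_j}^1(a_j-B_j)$, which is nonnegative by (1). Therefore

$$\mathbf E[Z_j-Z_{j-1}\mid X_1,\dots,X_{j-1}]\ge(\delta-q_{nj})\int_x^1(B_j-W_j).$$

Fix a history of the first $j-1$ ranks along which Player I passes. By (6), Player II has also passed exactly when $X_{j-1}^*<b_n$. The maximum is independent of the ranks and has density $(j-1)x^{j-2}$. By (8), integrating the last bound over this event gives

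$$(\delta-q_{nj})\big(S_j(b_n)-Q_j(b_n)-R_j\big)\ge0,$$

where the sign follows from the choice of $q_{nj}$. Finally, (1) and Lemma 2 give $\mathbf EZ_1\ge\min(\int_0^1 B_1,\int_0^1 W_1)=v_N$. Thus we have:

**Lemma 3.** *For every $N\ge2$, every $p\in[0,1]$ and every $\tau$, we have $K_p(\tau,\sigma^*)\ge v_N$.*

For the opposite inequality take $p=1$. Lemma 1, (5) and (7) give $C_n\le a_n$ on $[b_n,1]$. It remains to prove the *no-bluff condition*

$$C_n\ge a_n\quad\text{on }[0,b_n).\tag{NB$_n$}$$

If $(\mathrm{NB}_n)$ holds for all $n\ge m$, then $W_n=\max(a_n,C_n)$ for these $n$. These are the Bellman equations of Player II against $\tau^*$. So $W_m(y)$ is her optimal payoff from a record $X_m=y$ which Player I has passed. Accepting a non-record does not help her, because against $\tau^*$ it has the same effect as never accepting again.

### 2.4. An estimate for long horizons.

We now bound $\int_x^1W_m$ from below, uniformly in $x$. This takes a covariance inequality, a test function, and a comparison with a single-level rule.

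**A covariance inequality.** Let $Y_1,\dots,Y_i$ be independent and uniform, with maximum $Y$. Let $E=\{Y_1>x\}$, where $x\in[0,1]$, and let $\chi\in[0,1]$ be a function of the ranks. Let $d$ be continuously differentiable with $d'(y)\ge-\gamma y^\mu$, where $\gamma,\mu\ge0$. Put $e(y)=\gamma y^{\mu+1}/(\mu+1)$.

The maximum $Y$ is independent of $(Y_1/Y,\dots,Y_i/Y)$. So $\mathbf P(E\mid\text{ranks},Y=y)$ is nondecreasing in $y$. Both $e$ and $d+e$ are nondecreasing, so Chebyshev's association inequality gives

$$\chi\operatorname{Cov}(1_E,d(Y)\mid\text{ranks})\ge-\operatorname{Cov}(1_E,e(Y)\mid\text{ranks}).$$

Since $Y$ is independent of the ranks, the covariance on the right has mean

$$\operatorname{Cov}(1_E,e(Y))=\gamma\int_0^1y^\mu\big(y^{i-1}(x\wedge y)-xy^i\big)dy\le\gamma\int_0^1y^{i+\mu}(1-y)\,dy .$$

**Lemma 4.** *Under these assumptions,*
$$\mathbf E[\chi1_E\,d(Y)]\ge\mathbf E[\chi1_E]\,\mathbf Ed(Y)-\frac{\gamma}{(i+\mu+1)^2}.$$

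**Poisson limits.** Suppose that $k$ observations remain and $x=1-z/k$. As $k\to\infty$, the functions $c_n$ and $a_n$ converge, uniformly for bounded $z$, to

$$c(z)=e^{-z}\sum_{i\ge1}\frac{z^i}{i\cdot i!},\qquad a(z)=e^{-z}-c(z).$$

Moreover

$$\int_0^za=e^{-z}\sum_{i\ge1}(1-H_{i-1})\frac{z^i}{i!}.\tag{9}$$

The numerical values used below are collected in Section 3.2.

The function $\psi=-a$ satisfies $\psi'=(1-e^{-z})/z-\psi$, so $e^z\psi'$ is decreasing. We have $\psi'(2.4)>0$. Hence $\psi$ increases on $[0,2.4]$, and its maximum equals $(1-e^{-z})/z$ at some $z>2.4$. This is less than $0.38$. For large $z$ we use $c_n\le\mathbf E[2/(\nu+1)]\le2/z$. It follows that, for large $k$,

$$a_n\ge-0.38\quad\text{on }[0,1].\tag{10}$$

Next, $B_n$ is nonincreasing and $-a(2)>0.36$. So $B_n\ge0.36$ on $[0,1-2/k]$ for large $k$. On $[0,2]$ the function $\int_0^za$ is concave, and its tangent at $2$ gives $\int_0^za+0.36z<0.775$. Hence, for large $k$,

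$$\int_y^1B_n\ge0.36(1-y)-0.78/k\qquad(0\le y\le1).\tag{11}$$

**A test function.** Let $\lambda=7/5$ and let $L$ be Poisson with mean $\lambda$. Define

$$\alpha(t)=e^{-\lambda t}\int_0^\lambda a(u(1-t))\,du=\sum_{i\ge1}(1-H_{i-1})\mathbf P(L=i)(1-t)^{i-1},$$

$$\beta(t)=-\int_0^\infty e^{-t(\lambda\vee u)}a(u(1-t))\,du=-1-\ln t+t\eta(t),$$

where $\eta(t)=\sum_{i\ge1}(1-H_{i-1})\mathbf P(L>i)(1-t)^{i-1}$. Both expansions follow from (9). For the second, write $e^{-t(\lambda\vee u)}=\int_{\lambda\vee u}^\infty te^{-tw}dw$ and use $t\sum_i(1-H_{i-1})(1-t)^{i-1}=1+\ln t$.

The functions $\alpha$ and $\eta$ are increasing and concave on $[0,1]$. In particular $2\eta+t\eta'\le2\eta(1)+\eta'(0)<1$. Put

$$A(t)=\int_0^t\alpha,\qquad G(t)=t\int_t^1\frac{\beta(u)}u\,du=t\Big(\ln t+\tfrac12\ln^2t+\int_t^1\eta\Big),\qquad F=A+G .$$

On $[1/3,1]$ we have $F''\ge G''=(2+\ln t)/t-2\eta-t\eta'>1$. Also $F(0.4)\approx0.0117$ and $F'(0.4)\approx-0.0124$. So the minimum $F_*$ of $F$ on this interval is attained at some $t_*\in(0.4,0.42)$, and

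$$0.0113<F_*<0.012 .$$

Define $U(t)=F(t\vee t_*)-A(t)$. Then $U\in C^1[0,1]$, $U(0)=F_*$, $U(1)=0$, and

$$U'+\alpha\ge0\ \text{ on }[0,1],\qquad U'-U/t+\beta\ge0\ \text{ on }[1/3,1],\qquad U\ge-0.14 .\tag{12}$$

The first inequality is immediate. The second is an equality for $t\ge t_*$, where $U=G$. On $[1/3,t_*]$, its left side multiplied by $t$ has derivative $-2-\ln t+t(2\eta+t\eta')-t\alpha'<0$ and vanishes at $t_*$. For the third, $U$ decreases on $[0,t_*]$, and on $[0.4,1]$ the convex function $G$ lies above its tangent at $0.6$.

On $[0,1/3]$ we also need

$$\gamma(t)=0.36e^{-\lambda t}-U(t),\qquad h(t)=\alpha(t)+e^{-\lambda t}\Big(\frac{0.78}{1-t}-0.36\lambda\Big).$$

There $\gamma'\le\alpha(1/3)-0.504e^{-\lambda/3}<0$, and both terms of $h$ are increasing. The relevant endpoint values are

$$\gamma(1/3)>0.3,\qquad h(1/6)<0.63,\qquad h(1/3)<0.73.\tag{13}$$

**Comparison with a single-level rule.** Assume $(\mathrm{NB}_n)$ for all $n\ge m$. Relabel the moments $m,\dots,N$ as $1,\dots,M$. Let $X_1$ be uniform and regard it as a record which Player I has passed. Afterwards he follows $\tau^*$, with $p=1$.

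Put $\ell=1-\lambda/M$. Let Player II accept the first observation above $\ell$ while he is present, and continue optimally if he leaves first. Fix $x\le\ell$ and put $z=M(1-x)$. Since $W_m$ is her optimal payoff, $\int_x^1W_m$ is at least the expected payoff of this rule on the event $\{X_1>x\}$.

Assign the value $\ell^{-j}U(j/M)$ to the situation in which both players are present after moment $j$. Assign $a_j(X_j)$ or $B_j(X_j)$ at the first departure. Since $U(1)=0$, the increments of this process add up to the payoff.

Conditionally on $X_{j-1}^*\le\ell$, the variables $Y_i=X_i/\ell$, $i<j$, are independent and uniform. Write $Y$ for their maximum and $t=j/M$. We obtain

$$\int_x^1W_m\ge\int_\ell^1a_1+\frac{\ell-x}{\ell}\,U(1/M)+\sum_{j=2}^M\mathbf E\Big[1_{\{Y_1>x/\ell\}}\big(\chi_j^0D_j^0+\chi_j^1D_j^1(Y)\big)\Big].\tag{14}$$

Here $\chi_j^1$ is the probability, given the ranks, that Player I passes up to $j-1$ and would accept a record at $j$. The weight $\chi_j^0$ is the same with passing at $j$. Further,

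$$D_j^0=\ell^{j-1}\int_\ell^1a_j+U(t)-U(t-\tfrac1M),\qquad D_j^1(y)=\ell^{j-1}\int_{\ell y}^1B_j+yU(t)-U(t-\tfrac1M).$$

All error terms below refer to $M\to\infty$ and are uniform in $j$, $x$ and the $q$'s. Note that $\mathbf P(Y_1>x/\ell)\le z/M$ and $z\ge\lambda$.

*Passing.* We have $MD_j^0=\alpha(t)+U'(t)+o(1)\ge-o(1)$ by (12). These terms contribute at least $-o(1)z/M$ to (14).

*Accepting at $t\ge1/3$.* Replace $B_j$ by $-a_j$ in $D_j^1$, which gives a minorant $d$. By (12),

$$\mathbf Ed(Y)=-\int_0^1(\ell\wedge y)^{j-1}a_j(y)\,dy+\Big(1-\frac1j\Big)U(t)-U(t-\tfrac1M)=\frac{\beta+U'-U/t+o(1)}M\ge-\frac{o(1)}M .$$

By (10) and (12), $d'\ge-(0.38e^{-\lambda t}+0.14)$, except for boundedly many $j$ near $M$, where $d'\ge-2$. Apply Lemma 4 with $i=j-1$ and $\mu=0$. These terms contribute at least

$$-\frac1M\int_{1/3}^1\frac{0.38e^{-\lambda t}+0.14}{t^2}\,dt-\frac{o(1)z}M\ge-\frac{0.645+o(1)z}M .$$

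*Accepting at $t<1/3$.* Let $\bar h=0.63$ for $t\le1/6$ and $\bar h=0.73$ otherwise. By (11), (13) and $U'=-\alpha$, for large $M$,

$$D_j^1(y)\ge(\gamma(t)+o(1))(1-y)-\frac{h(t)+o(1)}M\ge0.3(1-y)-\frac{\bar h}M .$$

Put $\mu=0.3M/\bar h-j$. This is positive because $0.3/0.73>1/3$. By Bernoulli's inequality,

$$d(y)=0.3\,\frac{1-y^{\mu+1}}{\mu+1}-\frac{\bar h}M$$

is a minorant of $D_j^1$. Its mean is $\mathbf Ed(Y)=0.3/(j+\mu)-\bar h/M=0$. By Lemma 4, each term is at least $-\bar h^2/(0.3M^2)$. Their total is at least

$$-\frac{0.63^2+0.73^2+o(1)}{1.8M}\ge-\frac{0.517+o(1)}M .$$

Substituting the three bounds in (14) gives

$$M\int_x^1W_m\ge\alpha(0)+(z-\lambda)F_*-1.162-o(1)z .$$

Since $\alpha(0)>0.239$ and $\lambda F_*<0.017$, we have proved the following.

**Lemma 5.** *There is $M_0$ with this property. If $M=N-m+1\ge M_0$ and $(\mathrm{NB}_n)$ holds for all $n\ge m$, then*
$$M\int_x^1W_m\ge0.011z-0.95\qquad\text{whenever }z=M(1-x)\in[7/5,M].$$

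### 2.5. Equilibrium.

We prove $(\mathrm{NB}_n)$ for large $N$ by backward induction. It is vacuous for $n\ge N-1$. Let $n\le N-2$ and assume it for all later moments. Then $R_m\ge0$ and $\tilde g_m\ge g_m$ for $m>n$.

By (5), (7) and the monotonicity of $f_m$, it suffices to show for every $m>n$ that

$$q_{nm}=1\qquad\text{or}\qquad\tilde g_m(x)\ge g_m(b_n)\ \text{ for all }0<x<b_n.\tag{15}$$

The point $x=0$ then follows by continuity. Write $M=N-m+1$ and $z=M(1-x)$.

*Large $M$.* The function $z\mapsto Mg_m(1-z/M)$ converges uniformly on $[0,5]$ to

$$\varphi(z)=\sum_{i\ge1}(2-H_{i-1})\frac{z^i}{i!}.$$

By the identity in (2), its derivative converges uniformly to

$$\varphi'(z)=e^z\Big(2-\int_0^z\frac{1-e^{-u}}u\,du\Big).$$

The function $\varphi$ is unimodal and $\varphi'>0$ on $[0,4]$. Moreover $\varphi(2)<6.8$ and $\varphi(4),\varphi(5)>8.1$.

The definition of $\xi_m$ gives $M(1-b_n)\le M(1-\xi_m)\le2$. So we can fix $M_1\ge M_0$, independently of $N$, such that for $M\ge M_1$ we have $Mg_m(b_n)<7$ and the following hold for $x<b_n$.

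- If $z\le4$, then $g_m(x)\ge g_m(b_n)$ by monotonicity.
- If $4\le z\le5$, then $Mg_m(x)>8$.
- If $z\ge5$, then Lemma 5 gives $M\tilde g_m(x)=x^{-M}\big(1+M\int_x^1W_m\big)-1\ge0.105e^5-1>14$.

This proves (15) for $M\ge M_1$.

*Small $M$.* For $M=1$ we have $q_{nN}=1$. For $2\le M<M_1$,

$$Q_m(b_n)+R_m-S_m(b_n)\ge(m-1)\int_0^{\xi_{m-1}}x^{m-2}\Delta(x)\,dx,\qquad\Delta(x)=\int_x^1(a_m-B_m).$$

Here we used $b_n\ge\xi_{m-1}>\xi_m$ and the fact that $\Delta>0$ on $(\xi_m,1)$, by (1). The continuous function $\Delta$ and the points $\xi_m<\xi_{m-1}$ depend only on $M$. As $m\to\infty$, the weight $x^{m-2}$ concentrates at $\xi_{m-1}$, so the integral becomes positive. Only finitely many $M$ are involved. Hence $q_{nm}=1$ for all of them once $N$ is large.

The induction is complete. Therefore, for $p=1$, Player II can obtain no more than $v_N$ against $\tau^*$. Moreover, Lemma 5 with $m=1$ and $x=0$, together with (11), gives

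$$v_N\ge\min\Big\{0.36-\frac{0.78}{N-1},\ 0.011-\frac{0.95}N\Big\}.\tag{16}$$

With Lemma 3 this proves the main result.

**Theorem 1.** *There is $N_0$ such that the following hold for every $N\ge N_0$.*

1. *For $p=1$, the pair $(\tau^*,\sigma^*)$ is a saddle point and the value is given by (3) and (4). That is, for all $\tau$ and $\sigma$,*
$$K_1(\tau^*,\sigma)\le v_N\le K_1(\tau,\sigma^*).$$
2. *For every $p\in[0,1]$ and every strategy $\tau$ of Player I,*
$$K_p(\tau,\sigma^*)\ge v_N>0.01 .$$

### 2.6. Asymptotic value.

With $k$ observations remaining, $V_n(1-z/k)$ converges locally uniformly to the value $V(z)$ of the Poisson full-information problem (cf. [9]). Indeed, restricting the choice to the next $i$ records costs at most $\mathbf P(\nu>i)$, and each restricted value converges by Riemann sums. Define

$$S(t,u)=\int_0^\infty e^{-t(u\vee w)}V(w(1-t))\,dw .$$

Define $Q(t,u)$ in the same way, with $2e^{-z}-c(z)$ in place of $V(z)$. Let $\zeta$ be the positive root of $\zeta=2(1-e^{-\zeta})$. Consider the equation

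$$\rho(t)=\sup_{0\le u\le\zeta/(1-t)}\Big\{\int_t^1\min\{S(s,u),\,Q(s,u)+\rho(s)\}\frac{ds}s-e^{-u}\Big\},\qquad0<t\le1.\tag{17}$$

Fix $\varepsilon>0$ and use the variable $\omega=e^{-u}\in[0,1]$. The functions $S$ and $Q$ are continuous in $(t,\omega)$ on $[\varepsilon,1]\times[0,1]$. The endpoint $e^{-\zeta/(1-t)}$ is continuous in $t$. If $\rho$ is replaced by $\tilde\rho$, the right side of (17) changes by at most $\int_t^1|\rho-\tilde\rho|\,ds/s$. So Picard iteration gives a unique continuous solution on each $[\varepsilon,1]$, and hence on $(0,1]$.

Put $b^N=\omega$ in (3). By dominated convergence, $NS_m(b)-S(m/N,u)$ and $NQ_m(b)-Q(m/N,u)$ tend to zero, uniformly in $\omega$ and $m\ge\varepsilon N$. Also $\xi_n^N-e^{-\zeta/(1-n/N)}\to0$ uniformly in $n$. Thus the numbers $\rho(n/N)$ satisfy the recursion for $NR_n$ up to a uniform error $o(1)$. The discrete Gronwall inequality yields

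$$\max_{n\ge\varepsilon N}|NR_n-\rho(n/N)|\to0 .$$

It remains to treat $2\le n\le\varepsilon N$. Both $b_n$ and $b_{n-1}$ maximize their objectives over $[\xi_n,1]$. Hence $(n-1)R_{n-1}-nR_n$ lies between the values of $\min\{S_n(b)-R_n,\,Q_n(b)\}$ at $b=b_n$ and $b=b_{n-1}$. Put

$$\epsilon_n=\int_0^1y^{n-1}(2s_n+c_n)\,dy=\frac{2+H_{N-1}-H_{n-1}}N .$$

Clearly $|Q_n|\le\epsilon_n$. Lemma 2 and $C_n\le V_n$ give $S_n(b)-R_n\ge-\epsilon_n$ for $b\ge b_n$. So $|(n-1)R_{n-1}-nR_n|\le\epsilon_n$. Summing over $n\le\varepsilon N$,

$$\limsup_{N\to\infty}|R_1-\varepsilon\rho(\varepsilon)|=O\big(\varepsilon\ln(1/\varepsilon)\big).$$

Finally, $\int_0^1a_1\to0$ and $\int_0^1W_1\le\int_0^1B_1+2/N$, so $v_N=R_1+o(1)$. Letting $\varepsilon\downarrow0$ and using (16), we obtain:

**Theorem 2.** *Equation (17) has a unique continuous solution $\rho$ on $(0,1]$. The values of the game with $p=1$ converge, and*
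$$\lim_{N\to\infty}v_N=\lim_{t\downarrow0}t\rho(t)\ge0.011 .$$

## 3. Numerical example.

### 3.1. Value of the game for three objects.

For $N=3$ we have $R_2=0$ and

$$S_2(b)=\frac{1-(1-b)^3}6<\frac{b+b^2-b^3}2=Q_2(b)\qquad(0<b\le1).$$

So every $q_{nm}$ equals $1$, and the no-bluff conditions hold by (15). The recursion gives $b_1=\sqrt2-1$ and $R_1=(4\sqrt2-5)/6$. Since $\int_0^1B_1\ge1/6$, the value for $p=1$ is

$$v_3=\frac{2\sqrt2}3-1\approx-0.057 .$$

Here priority wins, so part 2 of Theorem 1 needs a lower bound on $N$. The threshold $b_1\approx0.414$ is also well below the one-person threshold $(1+\sqrt6)/5\approx0.690$. The informed player accepts poorer records because her rival would take the next one.

### 3.2. Constants used in the proofs.

Each entry is a value of an explicit series or one-dimensional integral from Section 2, correct to one unit in the last place shown.

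| Quantity | Value | Quantity | Value |
|---|---|---|---|
| $a(2)$ | $-0.3632$ | $\eta(1)$ | $0.4082$ |
| $a(2.4)$ | $-0.3763$ | $\eta'(0)$ | $0.108$ |
| $\int_0^2a$ | $0.0440$ | $G(0.4)$ | $-0.1016$ |
| $\alpha(0)$ | $0.2398$ | $G'(0.4)$ | $-0.3284$ |
| $\alpha(1/6)$ | $0.2796$ | $G(0.6)$ | $-0.1306$ |
| $\alpha(1/3)$ | $0.3076$ | $G'(0.6)$ | $0.0296$ |
| $\alpha(0.4)$ | $0.3160$ | $\varphi(2)$ | $6.71$ |
| $A(1/3)$ | $0.0926$ | $\varphi(4)$ | $17.45$ |
| $A(0.4)$ | $0.1133$ | $\varphi(5)$ | $8.13$ |
| $\int_{1/3}^1e^{-\lambda t}t^{-2}dt$ | $0.954$ | $\int_0^4(1-e^{-u})u^{-1}du$ | $1.967$ |

## 4. Conclusion

When the horizon is long, no value of the priority parameter makes the game fair to the player who sees only ranks. If he has absolute priority, both players have simple optimal strategies. The informed player follows deterministic thresholds and never bluffs. The uninformed player needs to remember only the moment of the last record and whether his rival has taken a record.

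We have not computed $N_0$. For $p<1$ the construction gives a guarantee for the informed player, and we do not claim that it is a saddle point.
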